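# A short proof of the consistency of HTERF

Claude

*Autonomous unpublished manuscript*

**Abstract**

HTERF is a causal forest introduced by Jocteur, Maume-Deschamps and Ribereau. Their main theorem states that it converges almost surely, at every point, to the conditional average treatment effect when both response functions belong to the ♠-class. We give a short self-contained proof, with uniform convergence and weaker conditions on the leaves and the noise. The printed definition of the class is far narrower than intended, so we also treat the intended class. There, consistency follows from one concentration bound and one compactness argument, under two conditions that the original proof uses but the original statement omits. Two examples show that neither condition can be dropped.

*Keywords:* causal forest, consistency, heterogeneous treatment effect, greedy splitting

## 1. Introduction

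Deciding whom to treat requires knowing how the effect of a treatment varies between individuals. Causal forests estimate this variation by comparing treated and control observations inside cells chosen from the data. Their consistency is delicate because a greedy splitting rule need not make the cells small.

Jocteur, Maume-Deschamps and Ribereau (2024), hereafter JMR, state an almost sure consistency theorem for their forest HTERF. Their proof analyses infinite theoretical trees and shows that empirical trees approach them. It then controls the estimator through an auxiliary sample and a subsequence argument. We use none of these steps. Our main observation is that a node on which the treatment effect still varies appreciably is cut at a fixed distance from its faces. Such a node is never thin, so it is never a leaf.

The scope of the results depends on how the ♠-class is read.

- **The printed class.** We prove the theorem in full and uniformly in $\mathbf x$ (Theorem 4.1). In dimension at least two, however, this class contains only constants.
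- **The intended class**, which contains the additive functions. We prove uniform consistency under two conditions used in the argument of JMR, when all covariates are tried at each node (Theorem 4.2). Theorem 4.3 treats random sets of covariates.
- **The intended class without those conditions.** We do not prove this version. Once a leaf-size hypothesis that no strictly honest tree satisfies is set aside, it is false (Proposition 5.1).

Sections 2 and 3 give the framework, earlier work and the algorithm. The theorems are in Section 4, the counterexamples in Section 5, and a discussion in Section 6. The appendices contain the proofs.

## 2. Inference for treatment effect

### 2.1. The causal framework

The data are $n$ independent copies of $(Y,\mathbf X,W)$, with covariates $\mathbf X\in\mathcal X=\prod_{j=1}^d[u_j,v_j]$, treatment $W\in\{0,1\}$ and outcome $Y=Y(W)$. Throughout, the potential outcomes $(Y(0),Y(1))$ are independent of $W$ given $\mathbf X$. The response functions are $\tau_w(\mathbf x)=\mathbb E[Y(w)\mid \mathbf X=\mathbf x]$, and the target is $\tau=\tau_1-\tau_0$.

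A *rectangle* $A\subset\mathcal X$ is a product of intervals, with endpoints $a_j\le b_j$ that may or may not be included. It is *flat* if $a_j=b_j$ for some $j$. Put $p_w(A)=\mathbb P(\mathbf X\in A,W=w)$. When both $p_w(A)$ are positive, let

$$
\begin{aligned}
D(A)&=\mathbb E[Y\mid \mathbf X\in A,W=1]-\mathbb E[Y\mid \mathbf X\in A,W=0]\\
&=\mathbb E[\tau_1(\mathbf X)\mid \mathbf X\in A,W=1]-\mathbb E[\tau_0(\mathbf X)\mid \mathbf X\in A,W=0].
\end{aligned}\tag{2.1}
$$

We write $\operatorname{osc}(f,A)=\sup_Af-\inf_Af$. The notation $f(z,\mathbf x^{-j})$ means that the $j$-th coordinate of $\mathbf x$ is replaced by $z$.

### 2.2. Methods for proving consistency

One family of proofs constrains the splits so that cells shrink in every direction. It includes Wager and Athey (2018), the elementary treatment of Bladt and Lemvig (2026), and the later analysis of HTERF by Jocteur et al. (2026). The theorem studied here has no such constraint.

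A second family controls the oscillation of the target on the cells. Scornet et al. (2015) do this for additive models through theoretical trees. Elie-Dit-Cosaque and Maume-Deschamps (2022) extend the method to the ♠-class, and JMR build on their work. We borrow two ideas from these papers and reprove them: the theoretical criterion extends continuously to flat rectangles, and its vanishing forces constant marginal means.

A third family compares the gains of empirical and theoretical cuts directly (Chi et al., 2022; Klusowski and Tian, 2024). Klusowski (2019) relates the gain of a cut to the size of its children. The closest argument to ours is that of Xu et al. (2026). They use such a relation to obtain pointwise rates for CART, assuming Hölder smoothness and sufficient impurity decrease, with a different stopping rule. Here compactness replaces those assumptions. Uniform concentration over rectangles is standard (see Wager and Walther, 2015) and is also used by JMR.

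## 3. Estimation of causal effect with HTERF

### 3.1. Algorithm

Fix $s\in(0,1]$ and $C,\beta>0$, and set

$$m=\lfloor sn/2\rfloor,\qquad k_n=C\sqrt n\,(\ln n)^\beta .$$

Each of the $B$ trees receives two disjoint subsamples $\mathcal I_1,\mathcal I_2$ of size $m$. Their indices are drawn independently of the data and of the other trees. Let $\widehat D_i(A)$ be the mean treated outcome minus the mean control outcome among the observations of $\mathcal I_i$ in $A$, with $0/0=0$. Let $|A|$ be the number of observations of $\mathcal I_1$ in $A$.

A rectangle is *populated* if it contains at least $k_n$ treated and $k_n$ control observations of $\mathcal I_2$. A cut $(j,z)$ divides $A$ into $A_L=A\cap\{x_j<z\}$ and $A_R=A\cap\{x_j\ge z\}$. It is *admissible* if both children are populated.

The root is $\mathcal X$. At each node $A$, a nonempty set $\mathcal M_{try}\subset\{1,\dots,d\}$ is drawn independently of everything else. It contains each given index with probability at least $\pi>0$. Among the admissible cuts with $j\in\mathcal M_{try}$, the algorithm maximises

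$$\Delta(A,j,z)=\frac{|A_L|\,|A_R|}{|A|^2}\big(\widehat D_1(A_L)-\widehat D_1(A_R)\big)^2,\tag{3.1}$$

breaking ties by a fixed rule. If there is no such cut, $A$ is a leaf. With $A_\ell(\mathbf x)$ the leaf of tree $\ell$ containing $\mathbf x$, the estimator is

$$\hat\tau_{B,n}(\mathbf x)=\frac1B\sum_{\ell=1}^B\widehat D_2\big(A_\ell(\mathbf x)\big),\tag{3.2}$$

where each term uses the subsample of its own tree.

**Remark 3.1.** JMR ask for the highest trees whose leaves hold $k_n$ observations of each group. We read this as the usual minimum leaf size rule above, in line with their Remark 4.3. One may instead count in $\mathcal I_1$ when defining populated rectangles. The partition then ignores $\mathcal I_2$ entirely, and we call the tree *strictly honest*. Our results and proofs hold for both conventions.

### 3.2. Theoretical criterion

For non-flat $A$, put $\bar\tau(A)=\mathbb E[\tau(\mathbf X)\mid\mathbf X\in A]$. The theoretical criterion of JMR is

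$$\Delta^\star(A,j,z)=t(1-t)\big(\bar\tau(A_L)-\bar\tau(A_R)\big)^2,\qquad t=\mathbb P(\mathbf X\in A_L\mid\mathbf X\in A).\tag{3.3}$$

We never grow a tree with it.

## 4. Consistency of HTERF

### 4.1. Existing results

**Definition 4.1** (JMR). A function $f$ belongs to the *♠-class* if it is constant on every rectangle $A=\prod_j[a_j,b_j]$, with $a_j\le b_j$, for which each map

$$z\mapsto\mathbb E\big[f(z,\mathbf X^{-j})\,\mathbb 1\{X_i\in[a_i,b_i]\text{ for all }i\ne j\}\big],\qquad j=1,\dots,d,\tag{4.1}$$

is constant on $[a_j,b_j]$.

Theorem 4.1 of JMR asserts that $\hat\tau_{B,n}(\mathbf x)\to\tau(\mathbf x)$ almost surely for every $\mathbf x\in\mathcal X$, under the following hypotheses.

- $\mathbf X$ has independent continuous coordinates, and $\tau_0,\tau_1$ are continuous and in the ♠-class.
- $Y=\tau(\mathbf X)g(W)+\gamma(\mathbf X)+\varepsilon$ with $\gamma$ continuous. The noise is centred, independent of $\mathbf X$ and has exponential tails. Further conditions bear on its distribution function and on $\mathbb E\max_i\varepsilon_i^2$.
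- $B=O(n^\alpha)$ with $\alpha>0$, and $\beta>5/2$.
- For each $\mathbf x$, the treated and control counts of $\mathcal I_2$ in its leaf have means at least of order $k_n$. Their coefficients of variation are $O(n^{-(1+\alpha)/2}(\ln n)^{-\rho/2})$ for some $\rho>1$.

We call the last bound (CV).

**Remark 4.1.** No strictly honest tree satisfies (CV). Given the leaf $A$, its treated count $N$ is binomial with parameters $m$ and $p_1(A)\le\mathbb P(W=1)$. Hence $\operatorname{Var}N\ge\mathbb P(W=0)\,\mathbb EN$, and the squared coefficient of variation is at least $\mathbb P(W=0)/n$. We make no use of (CV).

### 4.2. New consistency results

**Assumption 4.1.**

1. The coordinates of $\mathbf X$ are independent, with continuous distribution functions.
2. $p_0(A)>0$ and $p_1(A)>0$ for every non-flat rectangle $A$.
3. $\tau_0$ and $\tau_1$ are continuous, and $\mathbb Ee^{\lambda|Y|}<\infty$ for some $\lambda>0$.
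4. $B=O(n^\alpha)$ for some $\alpha>0$, and $\beta>1/2$.

Items 1, 3 and 4 follow from the hypotheses of JMR. Item 2 is implicit in a claim about every $\mathbf x\in\mathcal X$: if $p_w(A)=0$, then $\tau_w$ can be changed inside $A$ without changing the law of the data.

**Theorem 4.1.** *Under Assumption 4.1, if $\tau_0$ and $\tau_1$ belong to the ♠-class, then*

$$\sup_{\mathbf x\in\mathcal X}|\hat\tau_{B,n}(\mathbf x)-\tau(\mathbf x)|\xrightarrow[n\to\infty]{a.s.}0.\tag{4.2}$$

**Remark 4.2.** For $d=1$, every function is in the ♠-class. For $d\ge2$, only constants are. Indeed, suppose $a_i=b_i$. The map (4.1) vanishes for $j\neq i$, and its domain is a single point for $j=i$. A member of the class is therefore constant on every flat rectangle, hence on every axis-parallel segment, hence on $\mathcal X$.

JMR list additive functions as members, so this is not the class they intend. The repair is to freeze the flat coordinates, as in the proof of Lemma 5.2 of Elie-Dit-Cosaque and Maume-Deschamps (2022). Let $\mathbf X_A$ have independent coordinates. The $j$-th is distributed as $X_j$ given $X_j\in[a_j,b_j]$ if $a_j<b_j$, and equals $a_j$ otherwise.

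**Definition 4.2.** The *$\spadesuit^*$-class* is defined as in Definition 4.1, with (4.1) replaced by $z\mapsto\mathbb Ef(z,\mathbf X_A^{-j})$.

The two definitions impose the same condition on non-flat rectangles. Among continuous functions, the $\spadesuit^*$-class contains additive functions, products of positive univariate functions, and functions nondecreasing in each coordinate.

**Assumption 4.2.**

1. $\tau$ belongs to the $\spadesuit^*$-class.
2. $D(A)=\bar\tau(A)$ for every non-flat rectangle $A$.

By (2.1), item 2 holds whenever $W$ is independent of $\mathbf X$. Both items occur in the argument of JMR. Their Lemma A.2 places $\tau$ itself in the class, and their Proposition A.3 takes $\bar\tau(A)$ as the limit of the difference in means.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, if $\mathcal M_{try}=\{1,\dots,d\}$, then (4.2) holds.*

With a random $\mathcal M_{try}$, a few cuts in uninformative directions might enclose a given point in a leaf. The pointwise part of the next result assumes that this is rare. Let $h_\ell(\mathbf x)$ be the depth of $A_\ell(\mathbf x)$.

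**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, and suppose $\kappa\le\mathbb P(W=1\mid\mathbf X)\le1-\kappa$ for some $\kappa>0$. Let $\nu$ be either the law of $\mathbf X$, or the Dirac mass at a point $\mathbf x$ such that $B^{-1}\#\{\ell:h_\ell(\mathbf x)\le H\}\to0$ a.s. for every $H$. Then*

$$\int|\hat\tau_{B,n}-\tau|\,d\nu\longrightarrow0$$

*in probability, and almost surely if $B/\ln n\to\infty$.*

The three theorems are proved in Appendix A.

## 5. Counterexamples

Let $\mathbf X$ be uniform on $[-1,1]^2\times[0,1]$. Let $Y(w)=\tau_w(\mathbf X)+\varepsilon$, where $\varepsilon$ is standard normal and independent of $(\mathbf X,W)$. Put $\varphi(t)=1/(1-\ln t)$ for $0<t\le1$ and $\varphi(0)=0$, so that $\varphi$ is continuous and increasing. We consider two models at the point $\mathbf x^*=(1,1,0)$.

| | Randomised model | Confounded model |
|---|---|---|
| Probability of treatment | $1/2$ | $1/2+x_1x_2/4$ |
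| $\tau_0(\mathbf x)$ | $x_1+x_2$ | $7(x_1+x_2)$ |
| $\tau_1(\mathbf x)$ | $x_1+x_2+x_1x_2+\varphi(x_3)$ | $5(x_1+x_2)+\varphi(x_3)$ |
| $\tau(\mathbf x^*)$ | $1$ | $-4$ |

In both models $\tau_0$ and $\tau_1$ are nondecreasing in each coordinate, so they lie in the $\spadesuit^*$-class. The randomised model satisfies item 2 of Assumption 4.2. The confounded model satisfies item 1, since its $\tau$ is additive.

**Proposition 5.1.** *Let $\beta>5/2$, $B=O(n^\alpha)$ and $\mathcal M_{try}=\{1,2,3\}$. In both models, $\hat\tau_{B,n}(\mathbf x^*)\to0\neq\tau(\mathbf x^*)$ almost surely.*

The proof is in Appendix B. With the intended class, both models meet every hypothesis of JMR other than (CV). They also contradict Theorem A.5 of JMR for that class. That theorem does not assume (CV), and claims that the oscillations of $\tau_0$ and $\tau_1$ on the leaves vanish.

Flat rectangles cannot simply be left out of Definition 4.2 either, because the first model would then satisfy Assumption 4.2.

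The ingredients have precedents. Biau et al. (2008) give a greedy tree whose cuts are absorbed by one coordinate. Blum et al. (2023) study a pure interaction accompanied by a third variable. Ihlo and Behr (2026) show that causal forest splits can overlook a confounder. The lower bounds of Cattaneo et al. (2025) have a different source, namely very small cells.

## 6. Discussion

For HTERF, one uniform bound controls both the leaf averages and the splitting criterion. What remains in Theorem 4.2 is a deterministic statement about rectangles, which needs no information on where the empirical cuts converge. The criterion sees only the contrast $D$, which is why the hypotheses must concern $\tau$ and $D$ rather than $\tau_0$ and $\tau_1$ separately.

We have not removed the depth condition or the growth condition on $B$ from Theorem 4.3. Nor have we decided whether (CV) can hold when leaf sizes are counted in $\mathcal I_2$. Like the theorem of JMR, our results concern the estimator without the preliminary centring used in their simulations.

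## A. Proof of consistency

Write $X_j=Q_j(U_j)$, where $Q_j$ is the quantile function of $X_j$ and $\mathbf U$ is uniform on $[0,1]^d$. The map $(Q_1,\dots,Q_d)$ pulls rectangles back to rectangles. By Assumption 4.1 it is a homeomorphism onto $\mathcal X$, and it preserves counts, criteria and both classes. We may therefore assume that $\mathbf X$ is uniform on $[0,1]^d$.

Put $r_n=(\ln n)^{1/2-\beta}$, so that $r_n\to0$ and $r_nk_n=C\sqrt{n\ln n}$. Constants in $O(\cdot)$ and thresholds on $n$ are deterministic, and do not depend on the tree, the rectangle or the point.

**Lemma A.1.** *Under Assumption 4.1 there are events $\Omega_n$, determined by the data and the subsamples, with $\sum_n\mathbb P(\Omega_n^c)<\infty$ and the following property. On $\Omega_n$, for each of the $2B$ subsamples $\mathcal I$, each rectangle $A$, each $w$ and each $Z\in\{1,Y\}$,*

$$\sum_{i\in\mathcal I}Z_i\mathbb 1\{\mathbf X_i\in A,W_i=w\}=m\,\mathbb E\big[Z\,\mathbb 1\{\mathbf X\in A,W=w\}\big]+O(r_nk_n).\tag{A.1}$$

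*Proof.* It suffices to treat $Z\in\{1,Y^+,Y^-\}$. We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) in the following form. If $\xi_1,\dots,\xi_m$ are i.i.d. with $\mathbb Ee^{\lambda|\xi_1|}\le M$ and $m\le n$, then for some $c_0=c_0(\lambda,M)>0$,

$$\mathbb P\Big(\Big|\sum_{i\le m}(\xi_i-\mathbb E\xi_i)\Big|>t\Big)\le2e^{-c_0t^2/n},\qquad 0\le t\le n.$$

Condition on the subsample indices. The summands in (A.1) are bounded by $1+|Y_i|$, so one $c_0$ serves for all of them. Take $t=K\sqrt{n\ln n}$ and apply the inequality to all open or closed rectangles with endpoints in $n^{-1}\mathbb Z$. There are $O(n^{\alpha+2d})$ sums in all, so the total failure probability is summable for $K$ large. Let $\Omega_n$ be the event that none fails.

Any rectangle $A$ lies between two such grid rectangles $A^-\subset A\subset A^+$, with $A^-$ possibly empty, whose volumes differ by at most $2d/n$. Since $Z\ge0$, both the sum in (A.1) and its expectation increase with $A$. By Cauchy–Schwarz, the expectations for $A^-$ and $A^+$ differ by at most $m\|Z\|_2\sqrt{2d/n}=O(\sqrt n)$. ∎

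By Borel–Cantelli, almost surely $\Omega_n$ holds for all large $n$. From now on we work on $\Omega_n$ with $n$ large. Three facts follow from (A.1).

**(F1)** If $m\,p_w(A)\ge\frac54k_n$ for both $w$, then $A$ is populated.

**(F2)** For fixed $\delta>0$ and $n$ large, every rectangle with all sides at least $\delta$ is populated. Indeed, it contains an open cube of a fixed grid of mesh at most $\delta/2$. These finitely many cubes satisfy (F1), by item 2 of Assumption 4.1 and because $k_n/m\to0$.

**(F3)** If $A$ is populated, then $m\,p_w(A)\ge k_n/2$ for both $w$. Dividing (A.1) by $m\,p_w(A)$, and recalling that the $\tau_w$ are bounded, gives

$$|A|=m\operatorname{vol}(A)\,(1+O(r_n)),\qquad \widehat D_i(A)=D(A)+O(r_n)\quad(i=1,2).$$

The root is populated by (F1), and every other node is populated by construction. Hence

$$\hat\tau_{B,n}(\mathbf x)=\frac1B\sum_{\ell=1}^BD\big(A_\ell(\mathbf x)\big)+O(r_n).\tag{A.2}$$

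*Proof of Theorem 4.1.* By (2.1), for any leaf $A$ and any $\mathbf x\in A$,

$$|D(A)-\tau(\mathbf x)|\le\operatorname{osc}(\tau_0,A)+\operatorname{osc}(\tau_1,A).$$

If $d\ge2$, the right side is zero by Remark 4.2. If $d=1$, fix $\delta>0$. By (F2), the midpoint cut of any interval of length at least $2\delta$ is admissible, so all leaves are shorter than $2\delta$. As $\delta$ is arbitrary, uniform continuity makes the right side tend to zero uniformly over the leaves. In both cases (A.2) gives (4.2). ∎

For $d\ge2$, this proof needs item 2 of Assumption 4.1 only for $A=\mathcal X$, where the leaf-size hypothesis of JMR already forces it.

For the other two theorems, fix $\eta>0$ and call a rectangle *rough* if $\operatorname{osc}(\tau,A)\ge\eta$.

**Lemma A.2.** *If $\tau$ is continuous and belongs to the $\spadesuit^*$-class, there are $c>0$ and $\delta\in(0,1]$ such that, for every non-flat rectangle $A$:*

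*(a) if $A$ is rough, some cut has $\Delta^\star(A,j,z)\ge2c$;*

*(b) every cut with $\Delta^\star(A,j,z)\ge c$ satisfies $a_j+\delta\le z\le b_j-\delta$.*

*Proof.* Taking closures changes neither oscillations nor $\Delta^\star$, so we take rectangles and their children to be closed. Parametrised by their endpoints, the closed rectangles, flat ones included, form a compact set.

The vector $\mathbf X_A$ has the law of $(a_j+(b_j-a_j)U_j)_{j\le d}$. Thus $\bar\tau(A)=\mathbb E\tau(\mathbf X_A)$ extends $\bar\tau$ continuously to this set. The oscillation is continuous there too. For $t\in[0,1]$, cut at $z=a_j+t(b_j-a_j)$ and put

$$G_j(A,t)=t(1-t)\big(\bar\tau(A_L)-\bar\tau(A_R)\big)^2 .$$

This function is continuous, extends $\Delta^\star$, and vanishes when $t(1-t)(b_j-a_j)=0$.

Suppose $G_j(A,\cdot)\equiv0$. Since $\bar\tau(A)=t\bar\tau(A_L)+(1-t)\bar\tau(A_R)$, we get $\bar\tau(A_L)=\bar\tau(A)$ for $0<t<1$. Therefore

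$$\int_{a_j}^z\mathbb E\tau(y,\mathbf X_A^{-j})\,dy=(z-a_j)\,\bar\tau(A),\qquad a_j\le z\le b_j,$$

and the continuous integrand is constant on $[a_j,b_j]$. If this happens for every $j$, then $\tau$ is constant on $A$ by Definition 4.2.

The continuous function $A\mapsto\max_{j,t}G_j(A,t)$ is thus positive on the compact set of rough rectangles. A positive lower bound $2c$ gives (a). Likewise, $t(1-t)(b_j-a_j)$ is continuous and positive on the compact set $\{(A,j,t):G_j(A,t)\ge c\}$. A positive lower bound $\delta\le1$ gives (b). ∎

For each non-flat rough rectangle, choose a cut as in (a) and call it the *reference cut*. It also satisfies (b).

By (F3) and item 2 of Assumption 4.2, $|\Delta-\Delta^\star|\le c/2$ for all admissible cuts once $n$ is large. If the reference cut is available to the algorithm, the selected cut therefore has $\Delta\ge3c/2$, and so $\Delta^\star\ge c$. This proves:

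**(F4)** If the reference cut of a rough node is admissible and its direction is in $\mathcal M_{try}$, then the node is split by a cut $(j,z)$ with $a_j+\delta\le z\le b_j-\delta$.

*Proof of Theorem 4.2.* Call a rectangle *thick* if all its sides are at least $\delta$. If a node is rough and thick, its reference cut has thick children and is admissible by (F2). By (F4), the node is then split into two thick children.

The root is thick, and every ancestor of a rough node is rough. By induction on depth, every rough node is thick and is split. So no leaf of any tree is rough.

Since $D=\bar\tau$, equation (A.2) gives $\sup_{\mathbf x}|\hat\tau_{B,n}(\mathbf x)-\tau(\mathbf x)|\le\eta+O(r_n)$. As $\eta$ is arbitrary, (4.2) follows. ∎

*Proof of Theorem 4.3.* Condition on the data and the subsamples, so that only the sets $\mathcal M_{try}$ are random. Put $v=k_n/m$. By (F3), every leaf has volume at least $v$. Since $p_w(A)\ge\kappa\operatorname{vol}(A)$, (F1) shows that every rectangle of volume at least $2v/\kappa$ is populated. Every leaf therefore has volume less than $4v/\kappa$, as otherwise all its midpoint cuts would be admissible.

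Let $H_0=\lceil2/(\kappa\delta)\rceil$. Call a node *active* if it is rough and has volume at least $H_0v$. The children of its reference cut have volume at least $\delta H_0v$, so that cut is admissible.

Follow the branch of a point $\mathbf x$. The sum of the side lengths starts at $d$ and never increases. By (F4), at each active node it drops by at least $\delta$ with probability at least $\pi$, given the earlier draws. The expected number of active nodes on the branch is thus at most $d/(\pi\delta)$.

If the leaf is rough, every ancestor at least $H_0$ generations above it is active, since it is rough and contains at least $H_0$ leaves. Markov's inequality gives

$$\mathbb P\big(A_\ell(\mathbf x)\text{ is rough and }h_\ell(\mathbf x)>H\big)\le\frac{d}{\pi\delta(H-H_0)}\le\eta$$

for some $H>H_0$ independent of $n$ and $\mathbf x$.

Let $R_\ell$ be the $\nu$-measure of the set of $\mathbf x$ for which this event occurs. The $R_\ell$ are conditionally independent, lie in $[0,1]$ and have means at most $\eta$. Writing $\bar R$ for their average, (A.2) gives

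$$\int|\hat\tau_{B,n}-\tau|\,d\nu\le\eta+O(r_n)+2\|\tau\|_\infty\Big(\bar R+\frac1B\sum_{\ell=1}^B\nu\{h_\ell\le H\}\Big).$$

The last average tends to zero. For a Dirac mass this is the hypothesis. For the law of $\mathbf X$, a tree has at most $2^H$ leaves of depth at most $H$, so the average is at most $2^H\cdot4v/\kappa$.

Markov's inequality gives $\mathbb P(\bar R>\sqrt\eta)\le\sqrt\eta$. As $\eta$ is arbitrary, convergence in probability follows. Hoeffding's (1963) inequality for independent $[0,1]$-valued variables gives $\mathbb P(\bar R>\mathbb E\bar R+\eta)\le e^{-2B\eta^2}$. This is summable when $B/\ln n\to\infty$, and Borel–Cantelli gives almost sure convergence. ∎

## B. Proof of inconsistency

*Proof of Proposition 5.1.* Both models satisfy Assumption 4.1. We work on $\Omega_n$ with $n$ large, in the coordinates of Section 5. Call a non-flat rectangle *wide* if its first or second side is all of $[-1,1]$. We claim that, for wide $A$,

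$$p_0(A)=p_1(A),\qquad D(A)=\bar\varphi:=\mathbb E[\varphi(X_3)\mid\mathbf X\in A].\tag{B.1}$$

By symmetry, suppose the second side is full. Given $\mathbf X\in A$, the variable $X_2$ is then independent of $(X_1,X_3)$, with mean $0$ and variance $1/3$. This gives the first identity in both models, and the second in the randomised model.

In the confounded model, write $\mathbb E_A$ for expectation given $\mathbf X\in A$, and put $\mu=\mathbb E_AX_1$. Then

$$
\begin{aligned}
D(A)&=\mathbb E_A\big[\tau_1(\mathbf X)(1+\tfrac12X_1X_2)\big]-\mathbb E_A\big[\tau_0(\mathbf X)(1-\tfrac12X_1X_2)\big]\\
&=\big(5\mu+\tfrac56\mu+\bar\varphi\big)-\big(7\mu-\tfrac76\mu\big)=\bar\varphi,
\end{aligned}
$$

which proves (B.1).

A *slab* of height $b$ is a rectangle whose first two sides are full and whose third side has endpoints $0$ and $b$. Consider a node that is a slab with $b\ge5k_n/m$.

A cut in direction 1 or 2 produces two wide children with the same value of $D$. If it is admissible, (F3) gives $\Delta=O(r_n^2)$.

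The cut $(3,b/2)$ is admissible by (F1). Since $\varphi$ is increasing and $b\ge1/n$, its children satisfy

$$D(A_R)-D(A_L)\ge\frac{\varphi(b/2)-\varphi(b/4)}2=\frac{\ln2}{2\,(1+\ln(2/b))\,(1+\ln(4/b))}\ge\frac{c_1}{(\ln n)^2}$$

for a constant $c_1>0$. As $\beta>5/2$, we have $r_n=o((\ln n)^{-2})$. By (F3), this cut has $\Delta\ge(c_1^2/4-o(1))(\ln n)^{-4}$, and so beats every admissible cut in directions 1 and 2. The node is therefore cut in direction 3, and the child containing $\mathbf x^*$ is again a slab.

The root is a slab and the tree is finite, so the branch of $\mathbf x^*$ reaches a slab with $b<5k_n/m$. There $m\,p_w<\frac52k_n$, so by (A.1) each subsample has fewer than $3k_n$ observations of each group in it. After one more admissible cut, the counts that decide admissibility are below $2k_n$, and no further cut is possible.

The leaf of $\mathbf x^*$ is thus this slab or one of its children. In every tree it is wide and contained in $\{x_3\le5k_n/m\}$. By (A.2) and (B.1),

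$$|\hat\tau_{B,n}(\mathbf x^*)|\le\varphi(5k_n/m)+O(r_n)\longrightarrow0 .\qquad∎$$
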